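# How Many Questions Must Patients Answer? Estimating Treatment Effects with Continuous Outcomes Missing Not At Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruiz de Villa and Badiella (2025) handle binary outcomes missing not at random by asking each patient, at baseline, how likely they are to stay in the trial in every possible scenario. With a continuous outcome there are infinitely many scenarios. We determine how many questions are needed to estimate the average treatment effect at the root-$n$ rate in a trial of $n$ patients.

We assume that patients answer exactly and that asking does not change their behaviour. We also assume that the probability of staying is monotone in the scenario and bounded away from zero, and that the scenario has a bounded conditional density on $[0,1]^d$. For a single outcome, the necessary and sufficient number of questions is of order $\sqrt n$ for a fixed questionnaire and of order $\log^2 n$ for a randomized one. For an adaptive one it is $2\log_2\log n+O(1)$. If a continuous intercurrent event also affects dropout, the three orders become $n$, $\sqrt n$ and $\log^{3/2}n$. We obtain the corresponding thresholds in every dimension.

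## 1 Introduction

Patients often leave a randomized clinical trial (RCT) because the treatment is not working or because its side effects are hard to bear. Their outcomes are then missing not at random (MNAR). Tolerance to these events depends on personal circumstances, which are seldom recorded and may also affect the outcome. Randomization does not remove the resulting bias.

Ruiz de Villa and Badiella (2025) address this problem at the design stage. Before treatment, each patient reports their probability of staying under each combination of the outcome and an intercurrent event. Both variables are binary, so four questions cover all cases. The authors point to the fixed length of the questionnaire as an advantage, and they leave continuous outcomes open.

In the continuous case the questionnaire cannot be complete. The scenario that will occur is unknown at baseline, and it will almost surely not be among those presented. Moreover, each patient may have personal thresholds at which their willingness to stay changes abruptly. This paper asks how long the questionnaire must be.

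The answer depends on how the questions are chosen. We compare three designs:

- **Fixed.** All patients follow the same deterministic protocol.
- **Randomized.** Each patient receives a list of scenarios drawn in advance.
- **Adaptive.** Scenarios may be drawn at random and may depend on the patient's earlier answers.

Under exact answers, monotonicity, positivity and a bounded density (Assumption 1), our contributions are the following.

- We find the minimax mean squared error for the average treatment effect (ATE), up to constants, for fixed and randomized questionnaires of every length and in every dimension.
- For a single outcome, no fixed questionnaire of bounded length is uniformly consistent. One random question gives error of order $n^{-2/3}$, and two give $\log^2 n/n$.
- We find the minimax error of adaptive questionnaires of every length for a single outcome, and of length at least $30\log_2 n$ in higher dimensions. In these ranges, no interview with the same number of yes/no questions about baseline characteristics has a better rate, provided that number is at least two.
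- We deduce the number of questions needed for root-$n$ estimation, for all three designs and in every dimension.

Section 2 reviews related work and describes the trial. Section 3 presents the estimators and the main results, and Section 4 discusses their limitations. Proofs are in the Appendix.

## 2 Patient-reported information and missing data

### 2.1 Related work

One way to handle MNAR outcomes is a shadow variable, which is related to the outcome but has no further relation to missingness (D'Haultfœuille, 2010). The treatment plays this role in Chen et al. (2023), Zuo and Yang (2026) and Díaz (2026). These methods need completeness or range conditions, which are restrictive for a binary treatment and a continuous outcome. Their exclusion restriction also fails in general when an unobserved variable affects both the outcome and dropout. We allow such variables and impose neither completeness nor a range condition.

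Leon et al. (2007) adjust for a participant's stated intention to drop out. The scenario-specific questions, and the assumption that the answers are the patient's true probabilities, come from Ruiz de Villa and Badiella (2025). Giving different questions to different respondents is the idea of split questionnaires (Raghunathan and Grizzle, 1995).

Several of our tools come from other fields. Novak (1992) and Papageorgiou (1993) studied randomization and adaptivity for integrating monotone functions, and our arguments with layers of cubes follow that literature. Our weights are randomized telescoping sums, as in multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Zuo (2026) estimates a whole monotone sequence without bias from two evaluations, in an online learning problem. Our two-question weight rests on the same device. Lemma 3 is a martingale version of a standard argument for estimation under communication constraints (Barnes et al., 2020; Acharya et al., 2020). We also use an elementary form of the principle that a rectifiable curve is nearly flat at most scales (Jones, 1990).

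Our problem differs from integration because every patient has a different function, which is needed at one future point whose distribution depends on that function. The new parts are the minimax rates for this problem, the adaptive designs in dimension two and higher, and lower bounds that account for the information carried by the dropouts.

### 2.2 A general model for RCTs with continuous outcomes

Let $T\in\{0,1\}$ be the treatment and $O\in[0,1]$ the outcome. Let $S\in[0,1]^{d-1}$ describe the intercurrent events, coded so that larger values are better. We call $Z=(S,O)\in[0,1]^d$ the *scenario*. When $d=1$, the scenario is the outcome alone.

The baseline characteristics are $V=(X,U)$, of which only $X$ is recorded. The indicator $A$ equals one when the outcome is available. In the causal graph, $T$ and $V$ affect $Z$, while $V$ and $Z$ affect $A$. This is the external mechanism of Ruiz de Villa and Badiella.

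For $n$ independent and identically distributed patients, we observe $(X,T,S,A,AO)$ and the baseline interview. The estimand is
$$\tau=E(O\mid T=1)-E(O\mid T=0).$$

## 3 Estimating treatment effects under MNAR with short questionnaires

### 3.1 Three types of questionnaire

Let $\pi_V(z)$ be the probability that a patient with characteristics $V$ stays in scenario $z$. A question names a scenario $z$, and its answer is $\pi_V(z)$. Each patient answers at most $m$ questions.

The investigator may draw a random seed for each patient. In a fixed questionnaire there is no seed, and each scenario is a function of the earlier answers, the same function for all patients. In a randomized questionnaire the scenarios are functions of the seed alone. In an adaptive questionnaire they are functions of the seed and the earlier answers.

### 3.2 Assumptions

**Assumption 1.** For given constants $0<\kappa<1$ and $\Lambda>1$:

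- **Randomization.** $P(T=1\mid V)=1/2$.
- **Missingness and positivity.** $P(A=1\mid V,T,Z)=\pi_V(Z)$, where $\pi$ is jointly measurable and $\kappa\le\pi_V\le1$.
- **Monotonicity.** Each $\pi_V$ is nondecreasing in every coordinate.
- **Bounded density.** Given $(V,T)$, the scenario $Z$ has a density bounded by $\Lambda$.
- **Exact answers.** Patients answer according to $\pi_V$. The seeds are independent of the patients' variables $(V,T,Z,A)$.

No continuity is required. Apart from the density bound, the outcome may depend on the patient's thresholds in any way.

### 3.3 Estimating treatment effects

Put $\rho=1/\kappa-1$. For each patient, draw $u$ uniformly from $[1,1/\kappa]$ and define
$$D=\{z:\pi_V(z)<1/u\}.$$
This is a *down-set*: if $z\le z'$ coordinatewise and $z'\in D$, then $z\in D$. Averaging over $u$ gives
$$1/\pi_V(z)=1+\rho\,P(z\in D\mid V).\tag{1}$$

Whether $z\in D$ is a yes/no question: "In scenario $z$, would your chance of staying be below $1/u$?" From a few such answers we build, for patient $i$, a function $F_i$ whose expectation approximates $1_D$. The estimator is
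$$\hat\tau=\frac2n\sum_{i=1}^n(2T_i-1)A_iO_i\{1+\rho F_i(Z_i)\}.\tag{2}$$

Let $R_{\rm fix}(n,m)$, $R_{\rm ran}(n,m)$ and $R_{\rm ad}(n,m)$ be the minimax risks. Each is the infimum, over all questionnaires of that type and all estimators, of the largest mean squared error under Assumption 1. Throughout, $n\ge2$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $d,\kappa,\Lambda$.

**Theorem 1.** *Under Assumption 1:*

1. *For every $m\ge1$, $\;R_{\rm fix}(n,m)\asymp n^{-1}+m^{-2/d}$.*
2. *With one question, $R_{\rm ran}(n,1)=R_{\rm ad}(n,1)\asymp n^{-2/(d+2)}$.*
3. *For every $m\ge2$,*
$$R_{\rm ran}(n,m)\asymp\frac1n+\begin{cases}\dfrac{\log^2n}{nm},&d=1,\\[2mm](nm)^{-2/(d+1)},&d\ge2.\end{cases}$$

Our main result concerns adaptive interviews.

**Theorem 2.** *Under Assumption 1, let $m\ge2$ if $d=1$, and $m\ge30\log_2n$ if $d\ge2$. Then*
$$R_{\rm ad}(n,m)\asymp\frac1n+\begin{cases}\dfrac{\log^2n}{n\,2^m},&d=1,\\[2mm]\dfrac{\log^{3/2}n}{nm},&d=2,\\[2mm](nm)^{-2/d},&d\ge3.\end{cases}$$
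*The lower bounds hold for all $m\ge1$. They also hold for any adaptive interview made of $m$ arbitrary yes/no questions about $V$.*

All these rates are attained by estimators of the form (2). The randomized and adaptive designs need only yes/no answers. Appendices A.1–A.3 prove the upper bounds and A.4–A.6 the lower bounds. Comparing each rate with $1/n$ gives the answer to our question.

**Corollary 1.** *Under Assumption 1, the minimax risk with $m_n$ questions is $O(1/n)$ if and only if $m_n$ satisfies the corresponding condition below.*

| Scenario | Fixed | Randomized | Adaptive |
|---|---|---|---|
| Outcome only ($d=1$) | $\Omega(n^{1/2})$ | $\Omega(\log^2n)$ | $\ge2\log_2\log n-O(1)$ |
| Outcome and one event ($d=2$) | $\Omega(n)$ | $\Omega(n^{1/2})$ | $\Omega(\log^{3/2}n)$ |
| $d\ge3$ | $\Omega(n^{d/2})$ | $\Omega(n^{(d-1)/2})$ | $\Omega(n^{(d-2)/2})$ |

Informally, randomization and adaptivity each remove one dimension. Randomization exploits the fact that refining a grid changes the weights only near the boundary of $D$. Adaptivity then places the questions on that boundary.

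The exponent $3/2$ has a geometric origin. For $d=2$ the boundary is a monotone curve. Over $L\asymp\log n$ scales, its direction changes by at most about $L^{-1/2}$ per scale on average. This reduces the usual multilevel factor $L^2$ to $L^{3/2}$, and curves that bend by this amount at every scale give the lower bound.

### 3.4 The two-question estimator in practice

For $d=1$, let $L=\lceil\log_2n\rceil$ and proceed as follows for each patient.

1. Draw $u$, a uniform level $l\in\{0,\dots,L\}$, and a uniform dyadic interval $Q$ of length $2^{-l}$.
2. Ask the yes/no question at the left endpoint of $Q$ and at the left endpoint of its parent interval. Code the answers as $B,B'\in\{0,1\}$, with $B'=0$ if $l=0$.
3. Use $F(o)=(L+1)2^l(B-B')1_Q(o)$ in (2).

By Appendices A.1 and A.2, the absolute bias is at most $2\rho\Lambda/n$. The variance is at most $8\{1+3\rho^2\Lambda(L+1)^2\}/n$.

Patients may also leave because they feel cured, so that $\pi_V$ first rises and then falls. For $d=1$, the fixed and randomized rates of Theorem 1 remain valid for such unimodal functions, as shown at the end of Appendix A.2.

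## 4 Discussion

Under Assumption 1, the questionnaire approach extends to continuous outcomes, but its cost depends strongly on the design. With one continuous intercurrent event, root-$n$ precision from a common form requires a number of questions proportional to the number of patients. An adaptive interview needs only order $\log^{3/2}n$.

There are three main limitations. First, exact answers are a strong assumption, and our designs use it for scenarios that are very close to each other. The upper bounds do not cover noisy or miscalibrated answers. The lower bounds apply to any larger model that includes exact answers.

Second, the results concern rates. The weights in (2) can be large or negative, and we have not optimized constants or assessed performance at realistic sample sizes.

Third, for $d\ge2$ we have not determined the adaptive risk when $2\le m<30\log_2n$. This gap does not affect Corollary 1, because the lower bounds exclude root-$n$ estimation in that range.

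## Appendix

Norms are taken with respect to Lebesgue measure. Grid cubes are half-open, except at the upper faces of the domain.

### A.1 From questionnaires to estimators

**Lemma 1.** *Suppose the seeds are independent and identically distributed, $E\|E(F\mid V,u)-1_D\|_1\le b$ and $E\|F\|_2^2\le v$. Then (2) has absolute bias at most $2\rho\Lambda b$ and variance at most $8(1+\rho^2\Lambda v)/n$.*

*Proof.* Assumption 1 gives $\tau=2E\{(2T-1)AO/\pi_V(Z)\}$. Write $\bar F=E(F\mid V,u)$. By (1) and the independence of the seed, the bias equals
$$2\rho\,E[(2T-1)AO\{\bar F(Z)-1_D(Z)\}].$$
The square of each term $2(2T-1)AO\{1+\rho F(Z)\}$ is at most $8\{1+\rho^2F(Z)^2\}$. Given $V$ and the seed, $Z$ has density at most $\Lambda$. Both bounds follow. ∎

In all our constructions $0\le\bar F\le1$. Averaging $r$ independent runs with the same $u$ therefore leaves $b$ unchanged and replaces $v$ by $1+v/r$. In A.2 and A.3, expectations are conditional on $D$ unless stated otherwise.

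### A.2 Upper bounds in Theorem 1

Let $f_l(z)$ be the value of $1_D$ at the lower corner of the dyadic cube of side $2^{-l}$ containing $z$. Then $f_l=1_D$, except on cubes whose lower corner is in $D$ and whose upper corner is not. Each chain of cubes in the direction $\mathbf 1=(1,\dots,1)$ contains at most one such cube, and there are at most $d2^{l(d-1)}$ chains. Hence
$$\|f_l-1_D\|_1\le d2^{-l}.\tag{3}$$
Put $f_{-1}=0$ and $\Delta_l=f_l-f_{l-1}$. Since $\Delta_l\in\{0,\pm1\}$, we have $\|\Delta_l\|_2^2=\|\Delta_l\|_1\le3d2^{-l}$. Two questions determine $\Delta_l$ on one cube of level $l$.

*Part 1.* Take $F=f_L$ with $2^{Ld}\le m<2^{(L+1)d}$. The numerical answers on the grid determine $f_L$ for every $u$, so $u$ can be drawn at the analysis stage. Lemma 1 applies with $b\le Cm^{-1/d}$ and $v=1$.

*Part 2.* Draw a uniform cube $Q$ of level $L$ and take $F=2^{Ld}f_L1_Q$. Then $EF=f_L$ and $v\le2^{Ld}$. Choose $2^L\asymp n^{1/(d+2)}$.

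*Part 3.* Draw $l\in\{0,\dots,L\}$ with probability $p_l\propto2^{l(d-1)/2}$, and then a uniform cube $Q$ of level $l$. Take $F=p_l^{-1}2^{ld}\Delta_l1_Q$. Then $EF=f_L$ and
$$E\|F\|_2^2=\sum_{l=0}^Lp_l^{-1}2^{ld}\|\Delta_l\|_2^2\le3d\Big(\sum_{l=0}^L2^{l(d-1)/2}\Big)^2.$$
Average $\lfloor m/2\rfloor$ runs. For $d=1$, choose $L=\lceil\log_2n\rceil$. For $d\ge2$, the risk is at most $C\{n^{-1}+2^{-2L}+2^{L(d-1)}/(nm)\}$, and we choose $2^L\asymp(nm)^{1/(d+1)}$. ∎

*Unimodal functions.* Let $d=1$ and $q=1/\pi_V$. The average over $u$ of $|1_D(z)-1_D(z')|$ is $|q(z)-q(z')|/\rho$. If $\pi_V$ is unimodal, $q$ has total variation at most $2\rho$. Thus (3) holds on average over $u$ with constant $2$, which suffices for Lemma 1. The lower bounds carry over because monotone functions are unimodal.

### A.3 Upper bounds in Theorem 2

**The case $d=1$.** Draw the randomized questionnaire of A.2 with $2^m-1$ questions and sort its scenarios. Membership in $D$ is monotone along this list, so binary search recovers all the answers with $m$ questions. Apply Theorem 1(3).

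**A change of coordinates for $d\ge2$.** Let $\tilde D\subset\mathbb R^d$ be the preimage of $D$ under coordinatewise projection onto $[0,1]^d$. It is a down-set, and one question decides membership. For $x\in[-1,1]^{d-1}$ put
$$\xi(x)=\sup\big(\{0\}\cup\{y\in[0,1]:(x+y\mathbf1,y)\in\tilde D\}\big).$$
If $\|x'-x\|_\infty=\delta$, then $(x'+(y-\delta)\mathbf1,y-\delta)\le(x+y\mathbf1,y)$. It follows that $\xi$ is 1-Lipschitz in the supremum norm.

For any $(x,y)$, at most one question certifies either $\xi(x)\ge y$ or $\xi(x)\le y$. We call this a *comparison*.

The map $(s,o)\mapsto(x,y)=(s-o\mathbf1,o)$ preserves volume. It turns $1_D$ into $1\{y<\xi(x)\}$ almost everywhere on the image of the cube. We may therefore bound all norms on the larger box $[-1,1]^{d-1}\times[0,1]$.

Given approximations $\xi_l$ of $\xi$, we now write $f_l=1\{y<\xi_l(x)\}$, $f_{-1}=0$ and $\Delta_l=f_l-f_{l-1}$. For $l\ge1$,
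$$\|\Delta_l\|_2^2=\|\Delta_l\|_1\le\|\xi_l-\xi_{l-1}\|_1.$$

**The case $d=2$.** Let $L=\lceil\log_2n\rceil$. For $x\in[-1,1]$, let $I_0\supset\dots\supset I_L$ be the dyadic intervals containing $x$, of lengths $h_l=2^{1-l}$. Let $\lambda_l$ be the affine function that agrees with $\xi$ at the endpoints of $I_l$, and let $\lambda_{-1}=0$.

Put $\gamma_0=1/2$ and $\gamma_l=|\lambda_l'-\lambda_{l-1}'|$ for $l\ge1$. Consecutive intervals share an endpoint, so $|\lambda_l-\lambda_{l-1}|\le\gamma_lh_l$ on $I_l$. This also holds for $l=0$.

For uniform $x$, the slopes $\lambda_l'$ form a dyadic martingale in $[-1,1]$. Hence $\gamma_l\le1$ and $E\sum_{l\ge1}\gamma_l^2\le1$. By the Cauchy–Schwarz inequality, $\Gamma=\sum_{l=0}^L\gamma_l$ satisfies
$$E\Gamma^2\le3L.\tag{4}$$

We track the functions $\lambda_l$ within a hard budget of questions, by relaxing the tolerance whenever a prediction fails. Define
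$$\varepsilon_i=\frac{2L^{3/2}}{(L-i)^2},\qquad0\le i\le L-1.$$
A counter $i$ starts at zero and is never reset. Put $\hat\lambda_{-1}=0$. For $l=0,\dots,L$, do the following at each endpoint $p$ of $I_l$.

1. Set $y_0=\hat\lambda_{l-1}(p)$ and $w=2\varepsilon_i$.
2. Increase $w$ by $\varepsilon_i$ and compare $\xi(p)$ with $y_0\pm wh_l$. If the answers place $\xi(p)$ between these values, go to step 3. Otherwise they certify $|\xi(p)-y_0|\ge wh_l$ and give the side. Call this a *miss*, increase $i$ by one and repeat step 2.
3. Now $\xi(p)$ lies in a known interval. Its length is $6\varepsilon_ih_l$ if there was no miss at $p$, and $\varepsilon_ih_l$ otherwise. Two bisections determine $\xi(p)$ to within $\varepsilon_ih_l$.

Let $\hat\lambda_l$ interpolate the two resulting values. The tolerances increase with $i$, so at the end of level $l$ we have $|\hat\lambda_l-\lambda_l|\le\varepsilon_ih_l$ on the closure of $I_l$.

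By induction, $|\xi(p)-y_0|\le(2\varepsilon_i+\gamma_l)h_l$ at step 1. The tolerances used in the misses at $p$ therefore add up to at most $\gamma_l\le1$. Since $\varepsilon_{L-1}>1$, no miss occurs when $i=L-1$. The procedure is thus well defined, and its final counter satisfies $i^*\le L-1$. It always uses at most $8(L+1)+2i^*\le10L+8$ questions.

Adding over all misses gives
$$2\Gamma\ge\sum_{i<i^*}\varepsilon_i\ge2L^{3/2}\Big(\frac1{L-i^*+1}-\frac1{L+1}\Big).$$
So $L/(L-i^*+1)\le1+\Gamma/\sqrt L$. Since $L-i^*+1\le2(L-i^*)$, the final tolerance $\varepsilon^*=\varepsilon_{i^*}$ satisfies, by (4),
$$\varepsilon^*\le\frac8{\sqrt L}\Big(1+\frac\Gamma{\sqrt L}\Big)^2,\qquad E\varepsilon^*\le\frac{64}{\sqrt L}.\tag{5}$$

The function $\hat\lambda_l$ depends on $x$ only through $I_l$. Define $\xi_l(x)=\hat\lambda_l(x)$. Pointwise in $x$,
$$|\xi_l-\xi_{l-1}|\le(3\varepsilon^*+\gamma_l)h_l,\qquad|\xi_L-\xi|\le(\varepsilon^*+1)h_L.$$
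Run the procedure at a uniform random point $x'$ and output
$$F(x,y)=\sum_{l=0}^L2^l\,1\{x\in I_l(x')\}\,\Delta_l(x,y).$$
The answers determine $F$. We have $EF=f_L$, so $b\le C2^{-L}$.

The nonzero terms of $F$ have absolute values that are distinct powers of two. Thus $|F|$ is at most twice the largest of them, and $F^2\le4\sum_l4^l1\{x\in I_l(x')\}|\Delta_l|$. By (4) and (5),
$$E\|F\|_2^2\le4\sum_l2^l\|\Delta_l\|_1\le C(1+LE\varepsilon^*+E\Gamma)\le C\sqrt L.$$
Average $\lfloor m/(10L+8)\rfloor\ge1$ runs. Then $v\le1+CL^{3/2}/m$, and Lemma 1 gives the result.

**The case $d\ge3$.** Level $l$ divides $[-1,1]^{d-1}$ into $N_l=2^{l(d-1)}$ cubes. We assign to each cube a value within $2^{-l}$ of $\xi$ at its centre, starting with $1/2$ at level zero. The parent's value is within $3\cdot2^{-l}$ of this target, so two bisections suffice. Let $\xi_l$ be the resulting step function. Then $|\xi_l-\xi|\le2^{1-l}$ and $\|\Delta_l\|_2^2\le C2^{-l}$.

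Take $L=\lceil\log_2\min\{n,(nm)^{1/d}\}\rceil$ and an integer $\nu$ with $m/32<2^\nu\le m/16$. We sample cubes using a branching population whose generation $l$ has
$$m_l=2^{\max\{0,\;\nu-\lfloor(L-l)/2\rfloor\}}$$
particles. Start with $m_0$ particles in the cube of level zero. Each particle of generation $l-1$ has $m_l/m_{l-1}\in\{1,2\}$ offspring, which move independently to uniformly chosen children of its cube. Computing the values of all visited cubes takes at most $2\sum_{l=1}^Lm_l\le2L+8\cdot2^\nu\le m$ questions.

Let $W_l(x)$ count the particles of generation $l$ in the cube containing $x$. Then $EW_l=m_l/N_l$. Two particles whose last common ancestor is $j$ generations back both lie in this cube with probability $N_l^{-1}2^{-j(d-1)}$. Each particle has at most $m_l/m_{l-j}\le2^{(j+1)/2}$ such partners. Particles with no common ancestor are independent. Summing over $j\ge0$ gives
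$$EW_l^2\le Cm_l/N_l+(m_l/N_l)^2.$$

Take $F=\sum_{l=0}^L(N_l/m_l)W_l\Delta_l$, so that $EF=f_L$ and $b\le C2^{-L}$. Minkowski's inequality and $m_l\ge2^{\nu-(L-l)/2}$ give
$$(E\|F\|_2^2)^{1/2}\le C+C2^{-\nu/2}\sum_{l=0}^L2^{l(d-2)/2+(L-l)/4}\le C+C\big(2^{L(d-2)}/m\big)^{1/2},$$
where the last step uses $d\ge3$. By Lemma 1, the risk is at most
$$C\{n^{-1}+2^{-2L}+2^{L(d-2)}/(nm)\}\le C\{n^{-1}+(nm)^{-2/d}\}.\qquad∎$$

### A.4 Two lemmas for the lower bounds

We use Le Cam's bound (Tsybakov, 2009, Chapter 2): if two laws of the data are within total variation $1/2$ and their effects differ by $\delta$, the minimax risk is at least $\delta^2/16$. In all constructions $X$ is constant, and $\eta>0$ is a small constant depending only on $d,\kappa,\Lambda$.

For the term $1/n$, take $\pi_V\equiv1$ and a uniform control arm. Compare the densities $1$ and $1+\eta n^{-1/2}(2o-1)$ in the treated arm. The $\chi^2$ divergence per patient is at most $\eta^2/n$, and the effects differ by $\eta n^{-1/2}/6$.

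The other terms need more care, because $A$ carries information about $\pi_V$ at the realized scenario. The next lemma uses three copies of a perturbation to leave the law of the dropouts unchanged.

**Lemma 2.** *Let $V$ determine a down-set $D\subset[0,1]^d$ and a function $\phi:[0,1]^d\to[-1,1]$, with $E\phi(z)=0$ for every $z$. Put $G=E\int_D\phi$. Suppose that*
$$E\|E(\phi\mid M)\|_2^2\le J$$
*whenever $M$ is the list of answers to $m$ predetermined membership questions about $D$. Then*
$$R_{\rm ran}(n,m)\ge cG^2\min\{1,(nJ)^{-1}\}.$$
*If the hypothesis holds for every function $M$ of $V$ with at most $2^m$ values, the same bound holds for adaptive questionnaires and for arbitrary interviews with $m$ yes/no questions.*

*Proof.* Write $o=(k+y)/3$ with $k\in\{0,1,2\}$ and $y\in[0,1)$, taking $(k,y)=(2,1)$ for $o=1$. Let
$$a=\rho/4,\qquad(c_0,c_1,c_2)=(3,1,0),\qquad(w_0,w_1,w_2)=(1,-3,2).$$
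Then $\sum w_k=\sum w_kc_k=0$ and $\sum kw_k=1$. Define
$$q(s,o)=1+a\{c_k+1_D(s,y)\},\qquad\pi_V=1/q.$$
This $\pi_V$ is nondecreasing and takes values in $[\kappa,1]$. Each numerical answer is equivalent to one membership answer about $D$.

Under $P_0$, let $Z$ be uniform given $V$ in both arms. Under $P_1$, change its conditional density in the treated arm to
$$f(s,o)=1+\theta w_k\phi(s,y)q(s,o),\qquad\theta=\eta\min\{1,(nJ)^{-1/2}\}.$$
For small $\eta$ we have $0\le f\le\Lambda$. The identities for $w_k$ give, for every $V$ and $s$,
$$\int(f-1)\,do=0,\qquad\int(f-1)\pi_V\,do=0.$$
So $f$ is a density, and the subdensity of $S$ on $\{A=0\}$, given $(V,T)$, is unchanged. Using $E\phi=0$, the effect changes by
$$\frac\theta9\,E\int\phi(s,y)\sum_kw_k(k+y)\{1+ac_k+a1_D(s,y)\}\,ds\,dy=\frac{a\theta G}9.$$

Condition on all seeds, so that each interview follows a deterministic rule. Its transcript $M$ has the same law under $P_0$ and $P_1$. Given $M$ and $T=1$, the subdensity of $Z$ on $\{A=1\}$ is $E(\pi_V\mid M)\ge\kappa$ under $P_0$. Under $P_1$ it changes by $\theta w_kE\{\phi(s,y)\mid M\}$.

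The $\chi^2$ divergence for one patient is therefore at most $7\theta^2J/(3\kappa)\le7\eta^2/(3\kappa n)$. For the whole sample it is at most $\exp\{7\eta^2/(3\kappa)\}-1\le1$, if $\eta$ is small. The total variation is then at most $1/2$, also after averaging over the seeds. Apply Le Cam's bound. ∎

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let $e_j\in L^2$ be determined by $\sigma_1,\dots,\sigma_{j-1}$. Suppose that $\|\sum a_je_j\|_2^2\le B\sum a_j^2$ for all values of the signs and all real $a_j$. If $\psi=\sum\sigma_je_j$ and $M$ takes at most $2^m$ values, then*
$$E\|E(\psi\mid M)\|_2^2\le2Bm.$$

*Proof.* By duality, $\sum\langle e_j,g\rangle^2\le B\|g\|_2^2$ for every $g\in L^2$. Successive conditioning and $\cosh t\le e^{t^2/2}$ give
$$E\exp\Big\{\langle\psi,g\rangle-\tfrac12\sum\langle e_j,g\rangle^2\Big\}\le1.$$
Hence $Ee^{\langle\psi,g\rangle}\le e^{B\|g\|_2^2/2}$.

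Consider a value of $M$ with probability $p>0$, and let $\mu$ be the corresponding conditional mean of $\psi$. Jensen's inequality gives $pe^{\langle\mu,g\rangle}\le e^{B\|g\|_2^2/2}$. Taking $g=\mu/B$ yields $\|\mu\|_2^2\le2B\log(1/p)$. Average over $M$, whose entropy is at most $m\log2$. ∎

### A.5 Lower bounds in Theorem 1

For an integer $k$, divide $[0,1]^d$ into cubes $Q_j$ of side $1/k$, indexed by $j\in\{0,\dots,k-1\}^d$. Write $|j|=\sum_i j_i$. If $z\le z'$ lie in distinct cubes $Q_j$ and $Q_{j'}$, then $|j|<|j'|$.

**Part 1.** Let $k$ be the least multiple of four with $k^d\ge4m$, and let $a=\rho/4$. Under $P_0$, all patients have $1/\pi_V=q$, where
$$q=1+a\{3-2|j|/(dk)\}\quad\text{on }Q_j.$$
They are all asked about the same scenarios.

Pair each cube in $\{o<1/2\}$ with its translate by $1/2$ in the $o$ direction. Select exactly $k^d/4$ pairs that contain none of the scenarios asked about. Let $\sigma$ equal $-1$ on their lower cubes, $1$ on their upper cubes and $0$ elsewhere. Under $P_0$, give the two arms the densities $g_0=1$ and $g_1=1+\eta(2|\sigma|-1)$.

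Obtain $P_1$ by multiplying $q$, $g_0$ and $g_1$ by $1+\eta\sigma/k$. We have $\int g_t\sigma\,do=0$ for each $s$ and $t$, so the new densities integrate to one and the laws of $S$ are unchanged. For small $\eta$ the densities are at most $\Lambda$, and $q$ changes by at most $a/(dk)$. This preserves monotonicity and the range $[1,1/\kappa]$.

The answers and the subdensities $g_t/q$ of the patients who stay are also unchanged. The observed laws therefore coincide. The effects differ by
$$\frac\eta k\int o(g_1-g_0)\sigma=\frac{\eta^2}{8k}\ge cm^{-1/d}.$$

**A random layer.** Let $k$ be even. Draw $\ell$ uniformly from $\{k/2,\dots,k-1\}$, and draw independent uniform signs $\sigma_j$. Let $D$ consist of the cubes with $|j|<\ell$, together with those with $|j|=\ell$ and $\sigma_j=1$. This is a down-set. Put
$$\phi=\sum_{|j|=\ell}\sigma_j1_{Q_j}.$$
The layer contains $\binom{\ell+d-1}{d-1}\ge ck^{d-1}$ cubes, so $G\ge c/k$.

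**Part 2.** With probability $1/3$ each, let $(D,\phi)$ be the random layer, $(\emptyset,0)$ or $([0,1]^d,0)$. We still have $G\ge c/k$. For a question at $z\in Q_j$, both answers have probability at least $1/3$, and
$$E(\phi1\{z\in D\})=-E(\phi1\{z\notin D\})=p1_{Q_j}$$
for some $0\le p\le1/(3k)$. Thus Lemma 2 applies with $J=k^{-d-2}$. Choose $k\asymp n^{1/(d+2)}$.

**Part 3, $d\ge2$.** Use the random layer. By Jensen's inequality, we may condition on $\ell$ as well as $M$. The conditional mean of $\phi$ then contains only the terms of the layer cubes that were asked about. Each predetermined question falls in the layer with probability at most $2/k$. Thus Lemma 2 applies with $J=2mk^{-d-1}$. Choose $k\asymp(nm)^{1/(d+1)}$.

**Part 3, $d=1$.** Let $V$ be uniform on $[0,1]$, and put
$$D=[0,V),\qquad\phi(o)=\frac1K\sum_{j=1}^K\sin\{2\pi j(V-o)\}.$$
Then $E\phi=0$ and $G=(2\pi K)^{-1}\sum_{j=1}^K1/j$.

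For a measurable set $B\subset[0,1]$, the function $E(\phi1\{V\in B\})$ is a convolution of $1_B$ on the circle. Its Fourier multiplier has modulus at most $1/(2K)$, so its squared norm is at most $|B|/(4K^2)$. If $M$ partitions $[0,1]$ into at most $N$ sets, it follows that
$$E\|E(\phi\mid M)\|_2^2\le N/(4K^2).$$
With $K=\lceil\sqrt{nN}\rceil$, Lemma 2 bounds the risk below by
$$c\,\frac{\log^2n}{nN}.\tag{6}$$
For $m$ predetermined questions we can take $N=m+1$. ∎

### A.6 Lower bounds in Theorem 2

For $d=1$, use (6) with $N=2^m$.

For $d\ge3$, use the random layer. Conditionally on $\ell$, Lemma 3 applies with $e_j=1_{Q_j}$ and $B=k^{-d}$. Hence Lemma 2 applies with $J=2mk^{-d}$. Choose $k\asymp(nm)^{1/d}$.

It remains to treat $d=2$. Let $L=\lceil\log_{64}n\rceil$ and $\beta=1/(2\sqrt L)$.

*The curve.* Start from $\xi_0(s)=1-s$. At level $l$, divide $[0,1]$ into intervals $I$ of length $4^{-l}$. Suppose that $\xi_l$ is affine on each $I$ and falls across it by $H_I>0$. Let $t_I$ be the tent function supported on $I$, with height $\beta H_I/2$ at the midpoint. With independent uniform signs, define
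$$\xi_{l+1}=\xi_l+\sum_{I\text{ of level }l}\sigma_It_I.$$
Two of the four children of $I$ have fall $H_I(1+\beta)/4$, and two have fall $H_I(1-\beta)/4$. So every $\xi_l$ decreases from $1$ to $0$, and $D=\{(s,o):o<\xi_L(s)\}$ is a down-set.

*The perturbation.* For $I$ of level $l<L$, define
$$K_I=\{(s,o):s\in I,\ |o-\xi_l(s)|<t_I(s)\},\qquad e_I=|K_I|^{-1/2}1_{K_I},$$
and let $\psi=\sum_I\sigma_Ie_I$, summed over all levels below $L$. The set $K_I$ lies in the unit square and depends only on signs of earlier levels. Its area is $\beta H_I|I|/2$. The falls of the children add up to the fall of their parent, so
$$\sum_{I'\subset I,\ I'\text{ of level }l+j}|K_{I'}|=4^{-j}|K_I|.\tag{7}$$

*Near orthogonality.* Let $g_l=\sum a_Ie_I$, summed over level $l$. The supports within one level are disjoint, so $\|g_l\|_2^2=\sum a_I^2$. By (7), the restriction of $g_l$ to the support of $g_{l+j}$ has norm at most $2^{-j}\|g_l\|_2$. Hence $|\langle g_l,g_{l+j}\rangle|\le2^{-j}\|g_l\|_2\|g_{l+j}\|_2$, and
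$$\Big\|\sum_lg_l\Big\|_2^2\le3\sum_l\|g_l\|_2^2.$$
Ordering the signs by level, Lemma 3 applies to $\psi$ with $B=3$.

*Separation.* Let $I$ have level $l$. Since $\int t_{I'}=|K_{I'}|/2$, equation (7) gives
$$\int_I|\xi_L-\xi_{l+1}|\le|K_I|/6.$$
The set $K_I$ lies below the graph of $\xi_{l+1}$ if $\sigma_I=1$, and above it if $\sigma_I=-1$. Therefore $|D\cap K_I|\ge5|K_I|/6$ in the first case and $|D\cap K_I|\le|K_I|/6$ in the second. As $\sigma_I$ is independent of $K_I$,
$$E\Big(\sigma_I\int_De_I\Big)\ge\tfrac13E|K_I|^{1/2}.$$
The recursion for the falls gives
$$\sum_{I\text{ of level }l}|K_I|^{1/2}=\sqrt{\frac\beta2}\Big(\frac{\sqrt{1+\beta}+\sqrt{1-\beta}}2\Big)^l\ge\sqrt{\frac\beta2}\,(1-\beta^2)^{l/4}\ge\frac34\sqrt{\frac\beta2}.$$
Adding the $L$ levels, we obtain $E\int_D\psi\ge L^{3/4}/8$.

*Conclusion.* Since $\beta\le1/2$, we have $H_I\ge8^{-l}$ and $|K_I|^{-1/2}\le2L^{1/4}6^l$. Thus $\|\psi\|_\infty\le\frac25L^{1/4}6^L\le8^L$. Apply Lemma 2 with
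$$\phi=8^{-L}\psi,\qquad G\ge8^{-L-1}L^{3/4},\qquad J=6m\,64^{-L}.$$
Since $64^{-L}\ge1/(64n)$, the risk is at least
$$cL^{3/2}\min\Big\{64^{-L},\frac1{6nm}\Big\}\ge c\,\frac{\log^{3/2}n}{nm}.\qquad∎$$
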